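# Optimal Scaling of Adaptive Metropolis with Online Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The AMOR algorithm of Bardenet, Cappé, Fort and Kégl relabels every proposal of an adaptive Metropolis chain, and borrows its step size from the optimal scaling theory of smooth targets. We ask whether that theory survives relabeling. For $n$ independent copies of a smooth positive target with an arbitrary permutation symmetry, it does so only if the proposal covariance is itself symmetric. In every other case, the usual variance of order $1/n$ gives an acceptance rate exponentially small in $\sqrt n$, and no step size gives a spectral gap above order $n^{-2}$. For variances of order $n^{-2}$ we prove a diffusion limit. Its optimal acceptance rate depends on the target but always lies between approximately $0.070$ and $0.135$, and both bounds are sharp. Finally, a soft relabeling performed after the acceptance step restores the scale $1/n$ and the rate $0.234$.

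## 1 Introduction

AMOR [1] samples from permutation-invariant targets, such as posteriors of mixture models. It combines Adaptive Metropolis [2] with the online relabeling of Celeux [3], and a stabilized version is known to be consistent [4]. One matrix $\Sigma$ serves both to propose moves and to choose labels. The proposal covariance is $c\Sigma$, where $c$ is inversely proportional to the dimension, as prescribed in [5] for the symmetric random walk Metropolis algorithm (SRWM).

A relabeled proposal is not symmetric, however, and AMOR compensates with an extra factor in its acceptance ratio. This factor is reported in [1] to be often near one. To our knowledge, its effect on the choice of $c$ has not been examined. Is the step size of SRWM still the right one after relabeling?

We show that it is not. The extra factor matters for parameters that lie within one step of a change of label. These form a fraction of order $\sqrt c$ of all parameters, so at the usual scale their number grows like the square root of the dimension. Each adds a term of order one to the log acceptance ratio, and the chain almost never moves. This happens even for a standard Gaussian target, at a stable equilibrium of the adaptation. The loss is in the number of iterations, and is separate from the known cost of summing over permutations.

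We determine the exact rate of this collapse, the correct scale, and the limiting diffusion. The limiting log acceptance ratio is not Gaussian, and there is no universal optimal acceptance rate. There is instead a universal interval, which we obtain from a sharp comparison between infinitely divisible and Gaussian acceptance curves.

Section 2 recalls the algorithm and earlier scaling results. Section 3 contains the analysis and a remedy, Section 4 gives examples, and Section 5 concludes. The diffusion limit is proved in the supplementary material that follows the references.

## 2 Online relabeling and optimal scaling

Let $\mathcal P$ be a group of $d\times d$ permutation matrices; only its finiteness and orthogonality will be used. Let $\pi$ be a density on $\mathbb R^d$ with $\pi(Px)=\pi(x)$ for $P\in\mathcal P$. For $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, put
$$L_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu),\qquad V=\{x: L_\theta(x)<L_\theta(Px)\text{ for all }P\ne I\}.$$
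As in [1], we assume that $(P\mu,P\Sigma P^T)\neq(\mu,\Sigma)$ for $P\ne I$. The polynomials $L_\theta(P\,\cdot)$ are then distinct, and the *cells* $PV$ partition $\mathbb R^d$ up to a null set. To relabel a point is to permute it into $V$. The relabeled target is the density $\nu=|\mathcal P|\pi$ on $V$. We identify functions on $V$ with their invariant extensions to $\mathbb R^d$.

With $\theta$ frozen, AMOR draws from $\mathcal N(\cdot|x,c\Sigma)$ and relabels the draw. The result $y\in V$ has density
$$q(x,y)=\sum_{P\in\mathcal P}\mathcal N(Py|x,c\Sigma),\tag{1}$$
and is accepted with probability $1\wedge\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}$. The adaptation seeks an *equilibrium*, that is, a $\theta$ equal to the mean and covariance of its own $\nu$.

If $P\Sigma P^T=\Sigma$ for all $P$, then $q$ is symmetric. The chain is then an ordinary SRWM whose output has been relabeled, and the classical theory applies. We study all the remaining cases.

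The classical theory concerns products of $n$ smooth factors. The variance should be of order $1/n$, one factor evolves on the time scale $n$, and the optimal acceptance rate is $0.234$ [5]. The smoothness assumptions were weakened in [6], and in [7], whose Dirichlet form approach we follow.

The results closest to ours concern irregular targets. Neal, Roberts and Yuen [8] treat one-dimensional factors that jump to zero at the boundary of their support. They obtain the scale $n^{-2}$, a diffusion limit, and the optimal rate $e^{-2}$, and they discuss interior jumps through the mean squared jump distance. They also identify the need to average over the coordinates near the boundary. Vogrinc and Kendall [9] find the scale $n^{-2}$ and an optimal rate of about $7\%$ when the log density has Brownian roughness. Here the target is smooth, and the algorithm creates the irregularity, along a union of quadrics. The constants of [8] and [9] turn out to be the two ends of the range that AMOR can produce.

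## 3 The scaling limit of AMOR

We make two assumptions throughout.

**(A1)** $\pi$ is positive and $C^1$, $\int|\nabla\pi|^2/\pi<\infty$, and $\pi(x)\le C(1+|x|)^{-d-5}$.

**(A2)** $P\Sigma P^T\ne\Sigma$ for some $P\in\mathcal P$.

We run AMOR on $n$ blocks, with target $\pi^{\otimes n}$, group $\mathcal P^n$, mean $(\mu,\dots,\mu)$ and covariance $\operatorname{diag}(\Sigma,\dots,\Sigma)$. This parameter is an equilibrium whenever $\theta$ is. The model idealizes a large mixture whose components form $n$ distant groups, with labels switching inside each group.

The cell is $V^n$ and the proposal is $q^{\otimes n}$. Write $F(x,y)=\nu(x)q(x,y)$, let a star denote the exchange of $x$ and $y$, and put $G_n=F^{\otimes n}\wedge (F^*)^{\otimes n}$. The stationary acceptance rate and the Dirichlet form of the chain are
$$A_n(c)=\iint G_n,\qquad \mathcal E_n(u)=\frac12\iint\big(u(y)-u(x)\big)^2G_n(x,y).\tag{2}$$
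The spectral gap is $\inf_u\mathcal E_n(u)/\operatorname{Var}(u)$. We write $\epsilon=\sqrt c$. The letters $C$ and $\delta$ denote positive constants independent of $n$ and $c$.

### 3.1 Derivation of the acceptance rate

For real $\tau$ put $z=(1+i\tau)/2$, and let $\mathbb E_\tau$ denote integration against the standard Cauchy law. For $r,s>0$ and $\eta=\frac12\log(r/s)$,
$$r\wedge s=\mathbb E_\tau[r^zs^{\bar z}],\qquad |r^z-s^z|^2=2\sqrt{rs}\,(\cosh\eta-\cos\tau\eta).\tag{3}$$
The first identity restates $\mathbb E_\tau e^{i\tau\eta}=e^{-|\eta|}$, and is familiar from kernel methods [10]. Since $1-\cos\tau\eta\le\tau^2(\cosh\eta-1)$, the second gives
$$|r^z-s^z|^2\le(1+\tau^2)(\sqrt r-\sqrt s)^2\le(1+\tau^2)|r-s|.\tag{4}$$
By (3), the acceptance rate is determined by a single block:
$$A_n(c)=\mathbb E_\tau[\Lambda_c(\tau)^n],\qquad \Lambda_c(\tau)=\iint F^z(F^*)^{\bar z}=1-\frac12\|F^z-(F^*)^z\|_2^2.\tag{5}$$
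Here $\Lambda_c$ is real, by exchange of $x$ and $y$, and $|\Lambda_c(\tau)|\le\Lambda_c(0)\le1$.

To expand $\Lambda_c$ we need the boundary of $V$. Let $\Gamma$ be the algebraic set on which two of the polynomials $L_\theta(P\,\cdot)$ agree. A line not contained in $\Gamma$ meets it in a bounded number of points. By Crofton's formula, the area of $\Gamma$ in a ball of radius $r$ is therefore $O(r^{d-1})$.

By stratification [11], $\Gamma$ is a smooth hypersurface outside a closed invariant semialgebraic set $\Gamma_0$ of dimension at most $d-2$. Every point with a nontrivial stabilizer lies in $\Gamma$. After enlarging $\Gamma_0$, each $p\in\Gamma\setminus\Gamma_0$ has stabilizer $\{I\}$ or $\{I,R\}$, where $R$ is a reflection whose mirror coincides with $\Gamma$ near $p$.

The *wall* $W$ is the set of $p\in\Gamma\setminus\Gamma_0$ that have $V$ on one side and another cell $P_pV$ on the other. On a mirror, $P_p=R$. Let $e_p$ be the outer unit normal. Let $\varphi$ and $\varphi_p$ be the centered Gaussian densities with covariances $\Sigma$ and $\Sigma_p=P_p\Sigma P_p^T$. Put
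$$b_p(t,\xi)=\varphi\big(t\xi+(1-t)P_p\xi\big)\,\mathbb 1\{P_pp=p\},$$
and, with $dp$ denoting surface measure,
$$\Psi(\tau)=|\mathcal P|\int_W\int_0^1\int_{\mathbb R^d}\pi(p)\,(\xi\cdot e_p)_+\,\varphi\;\frac{|(b_p+\varphi)^z-(b_p+\varphi_p)^z|^2}{\varphi+\varphi_p}\,d\xi\,dt\,dp.\tag{6}$$
By (4), the fraction is at most $1+\tau^2$, so $\Psi$ is finite. By (3) and the identity $2\sqrt{rs}\,|\sinh\eta|=|r-s|$, there is a symmetric measure $\omega$ on $\mathbb R\setminus\{0\}$ with
$$\Psi(\tau)=\int(\cosh\eta-\cos\tau\eta)\,\omega(d\eta),\qquad\int|\sinh\eta|\,\omega(d\eta)<\infty.\tag{7}$$

**Proposition 1.** *For every $\tau$, $1-\Lambda_c(\tau)=\epsilon\Psi(\tau)+o(\epsilon)$ as $\epsilon\to0$. Moreover $\kappa:=\Psi(0)>0$.*

**Proof** Since $\sqrt\pi\in H^1(\mathbb R^d)$,
$$\iint\big(\sqrt{\nu(x)}-\sqrt{\nu(y)}\big)^2q(x,y)\le|\mathcal P|\int\varphi(\xi)\,\|\sqrt\pi(\cdot+\epsilon\xi)-\sqrt\pi\|_2^2\,d\xi=O(\epsilon^2).\tag{8}$$
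Put $\bar\nu=(\nu(x)+\nu(y))/2$ and $J=\frac12\iint\bar\nu\,|q^z-(q^*)^z|^2$. By (4), (8) and the triangle inequality, $\sqrt{1-\Lambda_c(\tau)}=\sqrt J+O(\epsilon)$. It suffices to show that $J/\epsilon\to\Psi(\tau)$.

Write $q=q_0+q_1$, where $q_0$ is the term $P=I$ of (1). As $q_0=q_0^*$, the symmetric function
$$\Omega=\frac{|q^z-(q^*)^z|^2}{q_1+q_1^*}$$
is at most $1+\tau^2$. By symmetry,
$$J=\iint\bar\nu\,\Omega\,q_1=\iint\varphi(\xi)\,\mathbb 1\{x\in V,\ x+\epsilon\xi\notin V\}\,(\bar\nu\Omega)(x,x+\epsilon\xi)\,dx\,d\xi.$$
Fix $\xi\neq0$. For almost every $x$, the segment $[x,x+\epsilon\xi]$ avoids $\Gamma_0$ and meets $\Gamma$ transversally at finitely many interior points. Let $N$ count those points $p$ that lie in $W$ and satisfy $\xi\cdot e_p>0$. If the indicator equals one, then $N\ge1$. The area formula for $x=p-t\epsilon\xi$ gives
$$\frac J\epsilon=\int_W\int_0^1\int_{\mathbb R^d}(\xi\cdot e_p)_+\,\varphi(\xi)\,\frac{\mathbb 1\{x\in V,\ x+\epsilon\xi\notin V\}}{N}\,\bar\nu\,\Omega\;d\xi\,dt\,dp.$$

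Fix $p$, $t\in(0,1)$ and $\xi$ with $\xi\cdot e_p>0$. For small $\epsilon$, the indicator and $N$ equal one, and $y'=x+\epsilon\xi$ lies in $P_pV$. Its relabeling $y=P_p^{-1}y'$ satisfies
$$q(x,y)=\sum_Q\mathcal N(Qy'|x,c\Sigma),\qquad q(y,x)=\sum_Q\mathcal N(Qx|y',c\Sigma_p).$$
Multiply both sums by $\epsilon^d$. The terms $Q=I$ become $\varphi(\xi)$ and $\varphi_p(\xi)$, and belong to $q_1$ and $q_1^*$. The terms with $Qp\ne p$ tend to zero. On a mirror one further term remains in each sum, namely $\epsilon^dq_0=b_p(t,\xi)$. Hence $\Omega$ tends to the fraction in (6). Dominated convergence applies, because $\bar\nu\le C(1+|p|)^{-d-5}(1+|\xi|)^{d+5}$ for $\epsilon\le1$.

Finally, define $\Sigma(x)=P\Sigma P^T$ for $x\in PV$. If $\kappa=0$, then $\Sigma_p=\Sigma$ on $W$. By symmetry, $\Sigma(\cdot)$ then extends to a locally constant function on $\mathbb R^d\setminus\Gamma_0$. This set is connected because $\Gamma_0$ has codimension at least two. So $\Sigma(\cdot)$ is constant, contradicting (A2). $\square$

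**Proposition 2.** *The following hold as $n\to\infty$.*

*(i) If $c_n\to0$ and $n\sqrt{c_n}\to\infty$, then $\log A_n(c_n)\sim-\kappa n\sqrt{c_n}$. In particular, the usual choice $c_n=2.38^2/(nd)$ gives*
$$A_n(c_n)=\exp\big(-(2.38\,\kappa+o(1))\sqrt{n/d}\,\big).$$

*(ii) For $\ell>0$, $A_n(\ell^2/n^2)\to a(\ell):=\mathbb E_\tau\big[e^{-\ell\Psi(\tau)}\big]$.*

*(iii) The spectral gap is at most $C/n^2$, uniformly in $c>0$.*

**Proof** Part (ii) follows from (5), Proposition 1 and bounded convergence. The upper bound in (i) follows from $A_n\le\Lambda_c(0)^n$.

For the lower bound, integrating out one block shows that $A_n(c)\ge A_{n+1}(c)$, so we may take $n$ even. By (4) and (5), for any $\gamma>0$ and small $c$,
$$A_n(c)\ge\mathbb P(|\tau|\le\gamma)\,\big[1-(1+\gamma^2)(1-\Lambda_c(0))\big]^n.$$
Take logarithms, let $n\to\infty$, and then let $\gamma\to0$.

For (iii), note that relabeling preserves the Euclidean norm. As $\pi$ has a finite fourth moment, the Cauchy–Schwarz inequality gives
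$$c\operatorname{Trace}\Sigma=\iint|y|^2(F-F^*)\le C(1+c)\sqrt{1-\Lambda_c(0)}.\tag{9}$$
With Proposition 1, this yields $1-\Lambda_c(0)\ge\delta(\epsilon\wedge1)$ for all $c$. Let $f$ be a nonconstant, bounded, Lipschitz, invariant function of the first block. Since $G_n\le(\sqrt{FF^*})^{\otimes n}$,
$$\mathcal E_n(f)\le C(\epsilon\wedge1)^2e^{-\delta(n-1)(\epsilon\wedge1)}\le C/n^2.\qquad\square$$

### 3.2 Convergence analysis

The time scale $n^2$ is attained when $c=\ell^2/n^2$. To describe the limit, let
$$\mathcal E(f)=\frac12\int_V\nabla f^T\Sigma\nabla f\,d\nu.$$
Its domain consists of the $f\in L^2(\nu)$ with $\mathcal E(f)<\infty$ whose invariant extension lies in $H^1_{\rm loc}(\mathbb R^d)$. Let $(U_t)$ be the stationary diffusion on the orbit space $\mathbb R^d/\mathcal P$ with this Dirichlet form. Inside $V$ it is the Langevin diffusion with drift $\frac12\Sigma\nabla\log\pi$ and covariance $\Sigma$.

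**Proposition 3.** *Let $c=\ell^2/n^2$, and let $X^1_k$ be the first block of the stationary AMOR chain at time $k$. Then $(X^1_{\lfloor n^2t\rfloor})_{t\ge0}$ converges weakly to $(U_{vt})_{t\ge0}$ in the Skorokhod space over $\mathbb R^d/\mathcal P$, where*
$$v=v(\ell)=\ell^2a(\ell).$$

The proof is in the supplementary material. Its main difficulty is that the acceptance probability given the current state stays random in the limit, since it depends on the few blocks near the wall.

### 3.3 The optimal acceptance rate

By Proposition 3, the best $\ell$ is one that maximizes $v$. The curve $a$ depends on the whole measure $\omega$, but its logarithmic slope can be bounded in terms of its value alone. Let $\Phi$ be the standard normal distribution function, and define $H$ on $(0,1)$ by
$$H\big(2\Phi(-s)\big)=s\,\Phi'(s),\qquad s>0.$$

**Proposition 4.** *Let $g$ be even and subadditive on $\mathbb R$, with $0\le g(\tau)\le|\tau|$. Put $\alpha(h)=\mathbb E_\tau\big[e^{-h(1+g(\tau)^2)}\big]$. Then for every $h>0$,*
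$$H(\alpha(h))\le-h\alpha'(h)\le-\alpha(h)\log\alpha(h).$$
*Equality holds on the left for $g(\tau)=|\tau|$, and on the right for $g=0$.*

**Proof** With $Y=e^{-h(1+g^2)}$ we have $-h\alpha'=\mathbb E_\tau[-Y\log Y]$, so the right inequality is Jensen's.

For the left one, note that $g$ is $1$-Lipschitz, and put
$$D(s)=\mathbb P(g(\tau)\le s)-\mathbb P(|\tau|\le s).$$
We claim that $S(s)=s^2D(s)$ is superadditive on $(0,\infty)$. Fix $r\ge1$. The compact sets $E_s=\{\tau:|\tau|\le rs,\ g(\tau)\le s\}$ contain $[-s,s]$ and satisfy $E_s+E_{s'}\subset E_{s+s'}$. By the one-dimensional Brunn–Minkowski inequality, $B_r(s)=\operatorname{Leb}(E_s)-2s$ is nonnegative and superadditive in $s$. Write
$$\frac1{1+\tau^2}=\int_{|\tau|}^\infty\frac{2x\,dx}{(1+x^2)^2}$$
and substitute $x=rs$. This shows that $S(s)$ is a positive constant times
$$\int_1^\infty B_r(s)\Big(\frac{s^2}{1+r^2s^2}\Big)^2r\,dr.$$
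A nonnegative superadditive function stays superadditive when multiplied by a positive increasing one. The claim follows.

Integrating $S(x)\ge S(s)+S(x-s)$ over $s\in(0,x)$ gives $xS(x)\ge2\int_0^xS$, a classical observation (see [12]). Multiply this by the positive function $-\frac{d}{dx}\big(e^{-hx^2}/(2x)\big)$ and integrate over $x>0$. All terms are finite since $0\le S(x)\le x^2$, and Fubini's theorem gives
$$\int_0^\infty D(s)\,s\,\big(hs^2-\tfrac12\big)e^{-hs^2}ds\ge0.$$
The function $k(s)=(hs^2+\frac12)e^{-hs^2}$ has derivative $-2hs(hs^2-\frac12)e^{-hs^2}$. The last inequality therefore says that $\mathbb E_\tau k(g(\tau))\ge\mathbb E_\tau k(|\tau|)$. After multiplication by $e^{-h}$, it reads
$$-h\alpha'-\big(h-\tfrac12\big)\alpha\ \ge\ -h\alpha_0'-\big(h-\tfrac12\big)\alpha_0,$$
where
$$\alpha_0(h)=\mathbb E_\tau\big[e^{-h(1+\tau^2)}\big]=2\Phi(-\sqrt{2h}).\tag{10}$$
Identity (10) is Craig's formula [13], and is checked by differentiating in $h$.

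Now $H'(2\Phi(-s))=(s^2-1)/2$, so $H$ is concave and $H'(\alpha_0)=h-\frac12$. Also $-h\alpha_0'=H(\alpha_0)$. Hence
$$-h\alpha'\ge H(\alpha_0)+H'(\alpha_0)(\alpha-\alpha_0)\ge H(\alpha).\qquad\square$$

The function $s\Phi'(s)/\Phi(-s)$ is increasing for $s>0$. Let $s_*\approx1.812$ be the point where it equals $4$, and put $a_*=2\Phi(-s_*)\approx0.070$.

**Proposition 5.** *The speed $v$ attains its maximum, and every maximizer $\hat\ell$ satisfies*
$$a_*\le a(\hat\ell)\le e^{-2}\approx0.135.$$
*Neither bound can be improved, even if $d=2$ and $\theta$ is required to be an equilibrium.*

**Proof** The maximum exists because $0<v(\ell)\le\ell^2e^{-\kappa\ell}$. By (7), $\Psi=\kappa(1+g^2)$ with
$$g(\tau)=(2\kappa)^{-1/2}\,\|1-e^{i\tau\eta}\|_{L^2(\omega)}.$$
This function is even and subadditive, and $g(\tau)\le|\tau|$ by (4). So Proposition 4 applies with $h=\kappa\ell$. At a maximizer, $-\ell a'=2a$, and thus $H(a)\le2a\le-a\log a$. These are the two bounds. Sharpness is proved in Section 4.2. $\square$

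The two bounds use nothing about AMOR beyond (7). They hold for any acceptance curve generated by an exponent of that form.

### 3.4 Soft relabeling

The conclusion of [1] suggests softening the cell. Put
$$\sigma(x)=\frac{\mathcal N(x|\mu,\Sigma)}{\sum_P\mathcal N(Px|\mu,\Sigma)},\qquad\tilde\nu=|\mathcal P|\,\pi\sigma.$$
A *soft relabeling* replaces $x$ by $Px$ with probability $\sigma(Px)$. It preserves the density $\tilde\nu$ on $\mathbb R^d$, and ordinary relabeling maps $\tilde\nu$ to $\nu$. There are two natural chains with target $\tilde\nu^{\otimes n}$.

- **Relabel, then accept.** Softly relabel each block of the Gaussian proposal, and accept with the ratio of AMOR. The proposal density for one block is $\sigma(y)q(x,y)$, so this is the correct Metropolis–Hastings ratio.
- **Accept, then relabel.** Make an SRWM step for $\tilde\nu^{\otimes n}$ with covariance $c\Sigma$ in each block. Then softly relabel each block, with no further test.

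The order makes a large difference.

**Proposition 6.** *(i) The first chain has acceptance rate at most $e^{-\delta n}$, uniformly in $c>0$.*

*(ii) Let $\mathcal I=\int(\nabla\log\tilde\nu)^T\Sigma\,\nabla\log\tilde\nu\,d\tilde\nu$. For $c=\ell^2/n$, the acceptance rate of the second chain tends to $2\Phi(-\ell\sqrt{\mathcal I}/2)$. For invariant $f\in C_c^\infty$, in stationarity,*
$$n\,\mathbb E\big(f(X_1^1)-f(X_0^1)\big)^2\to2\ell^2\Phi(-\ell\sqrt{\mathcal I}/2)\int\nabla f^T\Sigma\nabla f\,d\tilde\nu.$$
*This is the efficiency curve of [5], which is maximal at acceptance rate $0.234$.*

**Proof** (i) Formulas (5) and (9) hold with $F=\tilde\nu(x)\sigma(y)q(x,y)$. Choose $P$ as in (A2) and substitute $y=P(x+\epsilon\xi)$. For almost every $x$, $\epsilon^dq(x,y)\to\varphi(\xi)$ and $\epsilon^dq(y,x)\to\varphi(P\xi)$. By Fatou's lemma,
$$\liminf_{c\to0}\,(1-\Lambda_c(0))\ge\frac12\int\tilde\nu(x)\sigma(Px)\,dx\int\big(\sqrt{\varphi(\xi)}-\sqrt{\varphi(P\xi)}\big)^2d\xi>0.$$
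Together with (9), this gives $\sup_c\Lambda_c(0)<1$.

(ii) Since $|\nabla\log\sigma|\le C(1+|x|)$, $\mathcal I$ is finite and $\tilde\nu^z\in H^1(\mathbb R^d)$. For the SRWM step,
$$1-\Lambda_c(\tau)=\frac12\int\varphi(\xi)\,\|\tilde\nu^z(\cdot+\epsilon\xi)-\tilde\nu^z\|_2^2\,d\xi=\frac{c\,\mathcal I}{8}(1+\tau^2)+o(c).$$
The acceptance rate follows from (5) and (10). Relabeling does not change $f$, so the second limit follows from the computation in the proof of Lemma 1 below. $\square$

## 4 Examples

### 4.1 A standard Gaussian target

Let $\pi$ be the standard Gaussian on $\mathbb R^3$, with all six permutations. Let $\theta$ be the mean and covariance of the sorted vector. Use the orthonormal coordinates
$$y_0=\frac{x_1+x_2+x_3}{\sqrt3},\qquad y_1=\frac{x_3-x_1}{\sqrt2},\qquad y_2=\frac{x_1-2x_2+x_3}{\sqrt6}.$$
Sorting conditions $(y_1,y_2)$ to the sector $\sqrt3|y_2|\le y_1$ and leaves the three coordinates uncorrelated. In polar coordinates one finds (with $\pi=3.14\ldots$ in this display)
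$$m=\mathbb Ey_1=\frac3{\sqrt{2\pi}},\qquad s_1=\operatorname{Var}y_1=1+\frac{3\sqrt3-9}{2\pi}\approx0.39,\qquad s_2=\operatorname{Var}y_2=1-\frac{3\sqrt3}{2\pi}\approx0.17.$$
Up to an invariant function,
$$L_\theta=-\frac{2m}{s_1}y_1-\Big(\frac1{s_2}-\frac1{s_1}\Big)y_1^2.$$
Sorting maximizes both $y_1$ and $y_1^2$, so $V=\{x_1<x_2<x_3\}$ and $\theta$ is an equilibrium. An invariant covariance would have $s_1=s_2$, so (A2) holds.

This equilibrium is linearly stable for every $n$. On $V^n$, applying $P$ increases the loss by at least $\delta|Px-x|$, from the linear term alone. Perturbing the full parameter by $\gamma$ changes this increase by at most $C_n\gamma(1+|x|)|Px-x|$. The cell is therefore unchanged in a ball of radius of order $1/\gamma$, and the relabeled moments change by $o(\gamma)$. To first order, the mean field of [1] is the difference between these moments and the parameter, so its Jacobian is $-I$.

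Thus Proposition 2 applies to the standard Gaussian on $\mathbb R^{3n}$, the very target from which the usual tuning rule is derived.

### 4.2 Sharpness of Proposition 5

Let $d=2$, with the group that swaps the coordinates. After a rotation, the swap is $R=\operatorname{diag}(1,-1)$. After rescaling the new axes, which does not change $\Lambda_c$, the matrix $\Sigma$ has unit diagonal and some correlation $\rho$. Suppose $0<\rho<1$. Then
$$L_\theta(Rx)-L_\theta(x)=\frac{4x_2\big(\mu_2+\rho(x_1-\mu_1)\big)}{1-\rho^2},$$
so the wall consists of the mirror and one vertical line. Hence $\Psi$ is a positive combination of two functions $\Psi_1,\Psi_2$, the inner integrals of (6) on these lines. They depend only on $\rho$, and $\varphi_p$ has correlation $-\rho$.

As $\rho\to0$, $(\varphi-\varphi_p)/\rho\to2\xi_1\xi_2\,\mathcal N(\xi|0,I)$. The numerator in (6) is at most $(1+\tau^2)(\sqrt\varphi-\sqrt{\varphi_p})^2$. Since $|z|^2=(1+\tau^2)/4$, a first-order expansion and dominated convergence give $\Psi_j(\tau)/\rho^2\to C_j(1+\tau^2)$ with $C_j>0$.

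As $\rho\to1$, take $\xi\sim\varphi$ and $t$ uniform. Both $\varphi_p/\varphi$ and $b_p/\varphi$ tend to zero in probability. The bounded fraction in (6) thus tends to one, and $\Psi_j(\tau)$ tends to a positive constant independent of $\tau$.

Whatever the weights of the two lines, $\Psi/\kappa$ therefore tends to $1+\tau^2$ in the first case and to $1$ in the second. The curves $h^2a(h/\kappa)$ are bounded by $h^2e^{-h}$, and $a$ is monotone. So they converge uniformly to $h^2\alpha_0(h)$ and $h^2e^{-h}$ respectively. Each limit has a unique maximizer, and the optimal acceptance rates tend to $a_*$ and $e^{-2}$.

It remains to find equilibria with $\rho$ arbitrarily near a given $\rho_0\in(0,1)$. Let $\theta_0$ have mean $(0,M)$, unit variances and correlation $\rho_0$. Let $\pi$ be the symmetrization of $\mathcal N(\cdot|\theta_0)$, which satisfies (A1). Fix a small closed ball around $\theta_0$. For $\theta$ in this ball and $M$ large, $V$ contains the disc of radius $\delta M$ about $(0,M)$. By the Gaussian tail bound, the mean and covariance of $\nu$ then differ from $\theta_0$ by $o(1)$ as $M\to\infty$, uniformly in $\theta$. They depend continuously on $\theta$, so Brouwer's theorem gives an equilibrium in the ball. $\square$

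## 5 Conclusion

Relabeling inside the proposal changes the scaling of the Metropolis algorithm unless the covariance shares the symmetry of the target. The variance must shrink from order $1/n$ to order $1/n^2$, and the acceptance rate should be tuned to between about $7\%$ and $13.5\%$. Relabeling softly after the acceptance step avoids this loss while keeping a covariance fitted to one mode.

As is usual in optimal scaling, these results concern product targets, a stationary start and a frozen parameter. They are also asymptotic. The constant $\kappa$ is small when the wall carries little mass or $\Sigma$ is nearly invariant, so they do not conflict with the good performance observed in dimensions 9 and 30 in [1]. Dependent blocks, and the convergence of the adaptation under soft relabeling, are not treated here.

## Supplementary material: proof of Proposition 3

Here $\epsilon=\ell/n$, and $K_n$ is the transition operator. We embed $L^2(\nu)$ in $L^2(\nu^{\otimes n})$ as the functions of the first block. Lemmas 1 and 3 give matching upper and lower limits for $n^2\mathcal E_n$. Lemma 2 averages over the blocks near the wall.

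**Lemma 1.** *For invariant $f\in C_c^\infty(\mathbb R^d)$, $n^2\mathcal E_n(f)\to v\,\mathcal E(f)$.*

**Proof** Put $\Delta=(f(y)-f(x))/\epsilon$. By (3),
$$n^2\mathcal E_n(f)=\frac{\ell^2}2\,\mathbb E_\tau\Big[\Lambda_c(\tau)^{n-1}\iint\Delta^2F^z(F^*)^{\bar z}\Big].$$
We have $\iint\Delta^2F\to2\mathcal E(f)$ and $\iint\Delta^4F\le C$. By the Cauchy–Schwarz inequality, replacing $F^z(F^*)^{\bar z}$ by $F$ changes the inner integral by at most $C\sqrt{1-\Lambda_c(\tau)}$. Proposition 1 and bounded convergence finish the proof. $\square$

Let $m_n$ be the common marginal of the symmetric probability density $G_{n-1}/A_{n-1}(c)$. For $u_n$ on $V^n$, put
$$\bar u_n(x)=\int u_n(x,\cdot)\,d\nu^{\otimes(n-1)},\qquad\tilde u_n(x)=\int u_n(x,\cdot)\,dm_n.$$

**Lemma 2.** *If $\sup_n\|u_n\|_\infty<\infty$ and $\mathcal E_n(u_n)\to0$, then $\tilde u_n-\bar u_n\to0$ weakly in $L^2(\nu)$.*

**Proof** *Step 1: proposals barely change $u_n$.* Let $(X,Y)$ have density $F^{\otimes n}$. For $M\ge1$, the function $F^{\otimes n}\wedge M(F^*)^{\otimes n}$ is at most $MG_n$. By (3), its mass tends to $\mathbb E_\tau[M^{\bar z}e^{-\ell\Psi(\tau)}]$.

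Let $Z$ be the sum of the points of a Poisson process with intensity $\ell e^{-\eta}\omega(d\eta)$. By (7), the sum converges absolutely almost surely, and Campbell's formula gives $\mathbb Ee^{2\bar zZ}=e^{-\ell\Psi(\tau)}$. The limiting mass is therefore $\mathbb E[1\wedge Me^{2Z}]$, which tends to one as $M\to\infty$. As $u_n$ is bounded and $\mathcal E_n(u_n)\to0$, we get $\mathbb E(u_n(X)-u_n(Y))^2\to0$.

Define $T\phi(x)=\mathbb E\big[\mathbb E[\phi(X^1)|Y^1]\,\big|\,X^1=x\big]$. This is a self-adjoint Markov operator on $L^2(\nu)$ with $0\le T\le I$, and
$$\langle u_n,(I-T^{\otimes n})u_n\rangle=\mathbb E\operatorname{Var}(u_n(X)|Y)\to0.$$
Hence, for every fixed $k$,
$$\|u_n-(T^k)^{\otimes n}u_n\|\to0.\tag{11}$$

*Step 2: reduction to one block.* Put $\lambda(x)=\nu(x)^{-1}\int F^z(F^*)^{\bar z}dy$. Its $\nu$-mean is $\Lambda_c(\tau)$, and $\int|\lambda|\,d\nu\le1$. Put $\chi=\lambda^{\otimes(n-1)}-\Lambda_c(\tau)^{n-1}$. By (3), for bounded $\psi$,
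$$A_{n-1}(c)\,\langle\tilde u_n-\bar u_n,\psi\rangle=\mathbb E_\tau\int u_n\cdot(\psi\otimes\chi)\,d\nu^{\otimes n}.$$
The inner integral is uniformly bounded and $A_{n-1}(c)\to a(\ell)>0$. So it suffices to show that the inner integral tends to zero for fixed $\tau$. By independence, for $k\ge0$,
$$\|(T^k)^{\otimes(n-1)}\chi\|^2\le\exp\big(n\|T^k(\lambda-1)\|^2\big)-1.$$
In view of (11) and the self-adjointness of $T$, it is enough to prove
$$\|\lambda-1\|^2=O(\epsilon),\qquad\lim_{k\to\infty}\limsup_{\epsilon\to0}\ \epsilon^{-1}\|T^k(\lambda-1)\|^2=0.\tag{12}$$

*Step 3: $\lambda-1$ is concentrated near the wall.* Put $r(x)=\int q^z\big((q^*)^{\bar z}-q^{\bar z}\big)dy$. By (4), (8) and the Cauchy–Schwarz inequality, $\|\lambda-1-r\|=O(\epsilon)$. By (4) again,
$$|r(x)|\le C\int|q-q^*|\,dy\le C\int(q_1+q_1^*)\,dy\le C\beta(x).$$
Here $\beta(x)\le1$ is the probability that $[x,x+\epsilon\zeta]$ meets $\Gamma$, for $\zeta\sim\mathcal N(0,\|\Sigma\|I)$. Almost every line in a given direction meets $\Gamma$ in a bounded number of points. Hence, for every ball $B$ of radius $\varrho$,
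$$\int_B\beta\,dx\le C\epsilon\varrho^{d-1}.\tag{13}$$
With (A1), this gives $\int|r|\,d\nu+\|r\|^2\le C\epsilon$ and $\|r\mathbb 1_{\{|x|>R\}}\|^2\le C\epsilon/R$ for $R\ge1$. The first part of (12) follows. For the second, we may replace $\lambda-1$ by $r\mathbb 1_{\{|x|\le R\}}$ with $R$ fixed. We again call this function $r$.

*Step 4: $T$ spreads it out.* Fix $h\ge1$ and take $\epsilon\le1/h$. Let $S$ average functions on $\mathbb R^d$ over balls of radius $h\epsilon$. By (13), $|S(r\pi)|\le C/h$, so $\int|S(r\pi)|^2dx\le C\epsilon/h$.

The measure $\nu(dx)T(x,dx')$ has density $\int F(x,y)F(x',y)f_Y(y)^{-1}dy$, where $f_Y\le C$ is the density of $Y^1$. Extend these functions by invariance. If $|x|\le R$, $|x-x'|\le h\epsilon$ and $|y-x|\le\epsilon$, then $F(x,y)$ and $F(x',y)$ are at least $\delta_{R,h}\epsilon^{-d}$. The density at such $(x,x')$ is thus at least $\delta'_{R,h}\epsilon^{-d}$. By Jensen's inequality, for every $\phi\in L^2(\nu)$,
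$$\int_{|x|\le R}|\phi-S\phi|^2dx\le C_{R,h}\langle\phi,(I-T)\phi\rangle.$$
Take $\phi=T^{2k}r$. The spectral theorem gives $\|\phi\|\le\|r\|$ and $\langle\phi,(I-T)\phi\rangle\le\|r\|^2/k$. Therefore
$$\|T^kr\|^2=\int_{\mathbb R^d}r\pi\,(\bar\phi-S\bar\phi)\,dx+\int_{\mathbb R^d}S(r\pi)\,\bar\phi\,dx\le\epsilon\big(C_{R,h}k^{-1/2}+C_Rh^{-1/2}\big).$$
Letting $\epsilon\to0$, then $k\to\infty$, then $h\to\infty$ proves (12). $\square$

**Lemma 3.** *Suppose that $\|u_n\|_\infty$ and $n^2\mathcal E_n(u_n)$ are bounded, and that $\bar u_n\to u$ weakly along a subsequence. Then $u$ is in the domain of $\mathcal E$, and $\liminf n^2\mathcal E_n(u_n)\ge v\,\mathcal E(u)$ along that subsequence.*

**Proof** Since $G_n\ge G_1\otimes G_{n-1}$, Jensen's inequality gives $\mathcal E_n(u_n)\ge A_{n-1}(c)\,\mathcal E_1(\tilde u_n)$. Put
$$w(x,\xi)=\pi(x)\mathcal N(\xi|0,\Sigma(x)),\qquad w_\epsilon=w(x,\xi)\wedge w(x+\epsilon\xi,\xi),\qquad D_n=\frac{\tilde u_n(x+\epsilon\xi)-\tilde u_n(x)}\epsilon.$$
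Pair the term $P$ of $q(x,y)$ with the term $P^{-1}$ of $q(y,x)$. A minimum of two sums is at least the sum of the termwise minima, so
$$n^2\mathcal E_n(u_n)\ge\frac{\ell^2A_{n-1}(c)}2\iint_{\mathbb R^{2d}}D_n^2\,w_\epsilon\,dx\,d\xi.$$
The weights $w_\epsilon$ are uniformly bounded above and away from zero on compact sets, and they converge to $w$ almost everywhere. So $D_n$ is bounded in $L^2_{\rm loc}$.

By Lemma 2, $\tilde u_n\to u$ weakly. Thus $D_n\to\xi\cdot\nabla u$ in distributions, and hence weakly in $L^2_{\rm loc}$. In particular $u\in H^1_{\rm loc}(\mathbb R^d)$. Also $D_n\sqrt{w_\epsilon}\to(\xi\cdot\nabla u)\sqrt w$ weakly in $L^2_{\rm loc}$. The result follows from lower semicontinuity of the norm, since $\iint(\xi\cdot\nabla u)^2w=2\mathcal E(u)$. $\square$

**Proof of Proposition 3** Let $B_n=n^2(I-K_n)$, and let $B$ be the nonnegative operator of the form $v\mathcal E$. Fix a bounded $g\in L^2(\nu)$. The function $u_n=(I+B_n)^{-1}g$ is bounded by $\|g\|_\infty$ and minimizes
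$$\mathcal J_n(u)=n^2\mathcal E_n(u)+\|u\|^2-2\langle g,u\rangle.$$
Define $\mathcal J$ in the same way from $v\mathcal E$. As $\mathcal J_n(u_n)\le0$, Lemma 3 applies along weakly convergent subsequences. Together with $\|u_n\|\ge\|\bar u_n\|$, it gives $\liminf\mathcal J_n(u_n)\ge\min\mathcal J$. For invariant $f\in C_c^\infty$, Lemma 1 then gives
$$\limsup\|u_n-f\|^2\le\limsup\big(\mathcal J_n(f)-\mathcal J_n(u_n)\big)\le\mathcal J(f)-\min\mathcal J.$$
Such $f$ are dense in the domain of $\mathcal E$, by radial truncation and mollification. Hence $\|(I+B_n)^{-1}g-(I+B)^{-1}g\|\to0$, and this extends to all $g\in L^2(\nu)$.

By the Stone–Weierstrass theorem, $\|\phi(B_n)g-\phi(B)g\|\to0$ for every continuous $\phi$ on $[0,\infty]$. In particular, the spectral measures of $g$ are tight. If $k_n/n^2\to t$, the functions $(1-s/n^2)^{k_n}$ are bounded by one on the spectrum of $B_n$, and converge locally uniformly to $e^{-ts}$. So $\|K_n^{k_n}g-e^{-tB}g\|\to0$. By the Markov property, the finite-dimensional distributions converge.

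For tightness we use the forward–backward martingale decomposition of Lyons and Zheng. Let $f$ be a Lipschitz invariant function of the first block. Put $b=K_nf-f$, so that $|b|\le C\epsilon$, and $\Delta_j=f(X_{j+1})-f(X_j)$. The variables $\Delta_j-b(X_j)$ are martingale differences. By reversibility, so are the variables $-\Delta_j-b(X_{j+1})$ in reversed time. All have fourth moment $O(\epsilon^4)$. The difference of their sums over $j<k$ is
$$2\big(f(X_k)-f(X_0)\big)+b(X_k)-b(X_0).$$
Burkholder's inequality therefore gives $\mathbb E|f(X_k)-f(X_0)|^4\le C(k/n^2)^2$. By Kolmogorov's criterion, applied to the linear interpolations, the processes $f(X_{\lfloor n^2t\rfloor})$ are tight with continuous limits.

Taking $f(x)=|x|$ gives compact containment. Under compact containment, tightness follows from tightness of the images under a family of bounded continuous functions that is dense for locally uniform convergence [14, Theorem 3.9.1]. The bounded Lipschitz functions on $\mathbb R^d/\mathcal P$ form such a family. $\square$
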